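\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\RR}{\mathfrak{R}}

\title[Batch sojourn time under Processor Sharing]
{Batch sojourn time in the $M^{[X]}/M/1$ Processor Sharing queue: an elementary derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the sojourn time of a batch in the $M^{[X]}/M/1$ Processor Sharing queue, given its size and the number of jobs it finds on arrival. For geometric batch sizes and a Laplace variable $s>0$, Guillemin, Quintuna Rodriguez, Simonian and Nasri determined the generating function of the corresponding Laplace transforms. Their integral representation contains an unknown boundary function, which is characterized by an integral equation and by an infinite triangular system.

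We first show, by one integration by parts, that each transform is a single explicit integral, for any batch size distribution. No unknown function occurs. For geometric batches, we then decouple the equations by a binomial transform. One scalar first order differential equation yields the triangular system, as well as the representation and the integral equation wherever their integrands are defined.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The queuing model}

A request sent to a shared computing platform is often split into parallel jobs, and it is fulfilled only when the last of them ends. The basic model for this situation is the $M^{[X]}/M/1$ queue under Processor Sharing (PS). Batches arrive as a Poisson process of rate $\varrho>0$ and have independent sizes with distribution $(q_b)_{b\geq1}$. Jobs require independent exponential services of mean $1$, and the jobs present share a unit capacity equally.

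Let $\Omega_{n,b}$ be the time needed to complete a batch of $b$ jobs which finds $n$ other jobs in the queue. We fix $s>0$, omit it from the notation, and set $\sigma=s+1+\varrho$ and
\[
e_{n,b}=\mathbb{E}(e^{-s\Omega_{n,b}}),\qquad
E^*_{n,b}=\int_0^{\infty}\mathbb{P}(\Omega_{n,b}>x)\,e^{-sx}\,\dd x=\frac{1-e_{n,b}}{s}.
\]
With $\DD$ denoting the open unit disk, the problem is to determine
\[
E^*(u,v)=\sum_{b\geq1}E_b^*(u)\,v^b=\sum_{b\geq1}\sum_{n\geq0}E^*_{n,b}\,u^nv^b,
\qquad (u,v)\in\DD^2 .
\]
These conditional quantities require no stability assumption.

The sojourn time of a single job was studied in \cite{CMT} for single arrivals and in \cite{GQS} for geometric batches. For a whole batch, again in the geometric case, Guillemin, Quintuna Rodriguez, Simonian and Nasri \cite{GQSN} determine $E^*$ from a second order partial differential equation (PDE). They reduce it by several changes of function, integrate it by means of first integrals, and fix the unknown boundary function through a separate study of the singularity at $u=0$. The sequel \cite{GSNQ} starts from a first order PDE. It makes the boundary function explicit by a hypergeometric inversion formula (see \cite{NSG}), and arrives at double integrals involving an implicitly defined function. Both papers leave general batch distributions unsolved.

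\subsection{Contribution of the paper}

\textbf{A)} We first determine $E^*$ directly.

\begin{theorem}\label{ThA}
Let $s>0$, $\varrho>0$, and let $(q_b)_{b\geq1}$ be any batch size distribution. The function $A(\zeta)=\sigma-\zeta-\varrho\sum_{m\geq1}q_m\zeta^{-m}$ has a unique zero $U$ in $]1,\infty[$, and
\[
H(\zeta)=1-\exp\Bigl(-\int_1^\zeta\frac{\dd z}{A(z)}\Bigr)
\]
increases continuously from $0$ to $1$ on $[1,U]$. For $n\geq0$ and $b\geq1$,
\begin{equation}\label{closed}
e_{n,b}=\int_1^U\zeta^{-n-b-1}\,\dd\bigl(H(\zeta)^b\bigr).
\end{equation}
Consequently, for $(u,v)\in\DD^2$,
\begin{equation}\label{closedE}
E^*(u,v)=\frac vs\left[\frac1{(1-u)(1-v)}
-\int_1^U\frac{\zeta\,\dd H(\zeta)}{(\zeta-u)(\zeta-vH(\zeta))^2}\right].
\end{equation}
\end{theorem}

\textbf{B)} We then prove the main result of \cite{GQSN} in the form given there. Let $q_b=(1-q)q^{b-1}$ with $q\in[0,1[$, and set
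\[
P(u)=(u-\sigma)(u-q)+\varrho(1-q)=u^2-(\sigma+q)u+sq+\varrho+q .
\]
Since $P(q)>0>P(1)$, the roots of $P$ satisfy $q<U^-<1<U^+$. Put $C^\pm=\mp(U^\mp-q)/(U^+-U^-)$, so that $C^-=1-C^+>1$. For $u\in\DD\setminus\{U^-\}$ and $\zeta$ on the segment $[u,U^-]$, let
\[
\RR=\RR(u;\zeta)=\Bigl(\frac{\zeta-U^-}{u-U^-}\Bigr)^{C^--1}
\Bigl(\frac{\zeta-U^+}{u-U^+}\Bigr)^{C^+-1},
\qquad Z=\frac{v\RR}{1-v+v\RR}.
\]
Neither ratio in $\RR$ is a negative real number, and principal powers are used. The functions to be represented are
\[
F^*(u,v)=\sum_{b\geq1}F_b^*(u)v^b=\frac{E^*(u,v)-E^*(q,v)}{u-q},
\qquad \Phi(u,v)=P(u)(1-v)F^*(u,uv).
\]
Given a function $c(v)=\sum_{b\geq1}c_bv^b$ analytic in $\DD$, define
\[
L(u,v)=\frac{v(1-uv)}{(1-u)^2(1-v)^2}+(u+v)c(v)+v(v-\sigma)c'(v).
\]
With $c_0=0$, the coefficient of $v^b$ in $L$ is
\begin{equation}\label{Lb}
L_b(u)=\frac{u+b(1-u)}{(1-u)^2}+(u-b\sigma)c_b+b\,c_{b-1},\qquad b\geq1 .
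\end{equation}
Both $\Phi$ and $\ell(u,v)=(1-v)L(u,uv)/u$ are analytic in $\mathcal{U}=\{|u|<1,\ |uv|<1\}$. Finally, let
\[
I(u,v)=\int_u^{U^-}(1-Z)\,L(\zeta,\zeta Z)\,\frac{\dd\zeta}{\zeta}
=\int_u^{U^-}\ell(\zeta,Z)\,\dd\zeta .
\]
We call $(u,v)$ \emph{admissible} if this integrand is defined, that is, if $Z$ is finite and $|\zeta Z|<1$ on the whole segment. The admissible pairs form an open set which contains $(\DD\setminus\{U^-\})\times\{0\}$ and on which $I$ is continuous.

\begin{theorem}[\cite{GQSN}]\label{ThB}
Let $s>0$, $\varrho>0$, and let the batch size be geometric with parameter $q\in[0,1[$.

\textup{(i)} For $c=E^*(q,\cdot)$, $(u,v)\in\mathcal U$ and $u\neq U^-$,
\begin{equation}\label{PDE}
\frac{\partial\Phi}{\partial u}-\frac{u-q}{P(u)}\,v(1-v)\frac{\partial\Phi}{\partial v}+\ell(u,v)=0 .
\end{equation}

\textup{(ii)} For $c=E^*(q,\cdot)$, we have $\Phi=I$ at every admissible pair. In particular,
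\begin{equation}\label{rep}
F^*(u,v)=\frac{u}{(u-v)P(u)}\,I\Bigl(u,\frac vu\Bigr)
\qquad\text{and}\qquad I(0,v)=0
\end{equation}
whenever $(u,v/u)$, respectively $(0,v)$, is admissible.

\textup{(iii)} For any $c$ analytic in $\DD$ with $c(0)=0$, the following are equivalent:
\begin{itemize}
\item[(a)] the representation is analytic at the origin: some function $F$ analytic near $(0,0)$ satisfies $P(u)(1-v)F(u,uv)=I(u,v)$ for all small $u\neq0$ and $v$;
\item[(b)] the integral equation $I(0,v)=0$ holds for all small $v$;
\item[(c)] the coefficients of $c$ solve the triangular system
\begin{equation}\label{tri}
\sum_{b=1}^k(-1)^b\binom kb Q_{k,b}\,c_b=K_k,\qquad k\geq1,
\end{equation}
where
\begin{align*}
Q_{k,b}&=\int_0^{U^-}\bigl[(b+1-k)\zeta-b\sigma\bigr]\zeta^{b-1}\,\RR(0;\zeta)^k\,\dd\zeta,\\
K_k&=\int_0^{U^-}\frac{(k-1)(1-\zeta)^k+1}{(1-\zeta)^2}\,\RR(0;\zeta)^k\,\dd\zeta;
\end{align*}
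\item[(d)] $c_b=E_b^*(q)$ for all $b\geq1$.
\end{itemize}

\textup{(iv)} Let $\widetilde F=\sum_bF_b^*(u)v^b/b!$ and $\widetilde L=\sum_bL_b(u)v^b/b!$, and set
\[
J(u,v)=\int_u^{U^-}e^{-v\RR}\,\widetilde L(\zeta,\zeta v\RR)\,\frac{\dd\zeta}{\zeta}.
\]
If $c_b=E_b^*(q)$ for all $b$, then for $u\in\DD\setminus\{U^-\}$ and $v\in\mathbb C$,
\begin{equation}\label{repexp}
P(u)\,e^{-v}\,\widetilde F(u,uv)=J(u,v)\qquad\text{and}\qquad J(0,v)=0 .
\end{equation}
With $J$ and $e^{-v}$ in place of $I$ and $1-v$, the equivalences in \textup{(iii)} hold for every sequence $(c_b)$ such that $\sum_bc_bv^b/b!$ is entire.
\end{theorem}

Two normalizations appear because \cite{GQSN} uses the weights $v^b$ in its Sections 1--3, while its Propositions 4.1, 5.1 and 5.2 correspond to the weights $v^b/b!$. The equation $I(0,v)=0$ is written there for all $v\in\DD$. As shown at the end of Section \ref{S4}, the integrand can be undefined for some of these $v$, which is why we specify admissibility. The abstract of \cite{GQSN} also announces a Laplace inversion and a tail estimate, but its text states neither. They are the subject of \cite{Tail} and are not treated here.

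The notation in \textbf{B)} and the first-step equation \eqref{step} below come from \cite{GQSN}. Formula \eqref{closed} was suggested by the classical decomposition of PS sojourn times into independent contributions of the jobs present, and by the related time change to a branching process \cite{Yas,Gri,RS}. We have not found it in the literature. Its verification is an instance of Laplace's method for recurrences with linear coefficients. The proofs of the two theorems use no result from the papers cited.

\section{A general linear system}\label{S2}

In this section the batch size distribution is arbitrary. We set $e_{n,0}=1$.

\begin{lemma}\label{Lsys}
The array $(e_{n,b})_{n,b\geq0}$ is the only bounded solution of
\begin{equation}\label{sys}
(n+b)\Bigl[\sigma x_{n,b}-x_{n-1,b}-\varrho\sum_{m\geq1}q_mx_{n+m,b}\Bigr]
=b\,\bigl[x_{n,b-1}-x_{n-1,b}\bigr]
\end{equation}
for $n\geq0$, $b\geq1$, with $x_{n,0}=1$. The terms $x_{-1,b}$ cancel and may be given any value.
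\end{lemma}

\begin{proof}
The numbers of untagged and tagged jobs form a Markov chain. It jumps from $(n,b)$ to $(n-1,b)$, $(n,b-1)$ and $(n+m,b)$ at rates $n/(n+b)$, $b/(n+b)$ and $\varrho q_m$. Conditioning on the first jump gives
\begin{equation}\label{step}
\sigma e_{n,b}=\frac n{n+b}\,e_{n-1,b}+\frac b{n+b}\,e_{n,b-1}+\varrho\sum_{m\geq1}q_me_{n+m,b},
\end{equation}
which is a rearrangement of \eqref{sys}. By the form \eqref{step}, the supremum norm $M$ of the difference of two bounded solutions satisfies $\sigma M\leq(1+\varrho)M$. Hence $M=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThA}]
The function $A$ is continuous and concave on $[1,\infty[$, with $A(1)=s>0>A(\sigma)$. It therefore has a unique zero $U>1$ and is positive on $[1,U[$. As $A$ is differentiable at $U$, the integral of $1/A$ diverges there. Thus $H$ increases from $H(1)=0$ to $H(U)=1$, and $AH'=1-H$.

Let $x_{n,b}\in[0,1]$ be the integral in \eqref{closed}, for $n\geq-1$ and $b\geq1$, and let $x_{n,0}=1$. With $N=n+b$, the left-hand side of \eqref{sys} equals
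\begin{align*}
N\int_1^U\zeta^{-N-1}A(\zeta)\,\dd(H^b)
&=b\int_1^UN\zeta^{-N-1}\bigl(H^{b-1}-H^b\bigr)\,\dd\zeta\\
&=b\Bigl[\mathbf 1_{b=1}+\int_1^U\zeta^{-N}\,\dd\bigl(H^{b-1}-H^b\bigr)\Bigr]\\
&=b\,\bigl[x_{n,b-1}-x_{n-1,b}\bigr].
\end{align*}
The first equality uses $AH'=1-H$, and the second is an integration by parts. Lemma \ref{Lsys} now gives \eqref{closed}. Formula \eqref{closedE} follows from $\sum_n(u/\zeta)^n=\zeta/(\zeta-u)$ and $\sum_bbH^{b-1}v^b\zeta^{-b-1}=v/(\zeta-vH)^2$, both series being uniformly convergent on $[1,U]$.
\end{proof}

\section{Geometric distribution of the batch size}\label{S3}

From now on $q_b=(1-q)q^{b-1}$. We work with the functions
\[
\varphi_b(u)=u^bF_b^*(u),\qquad \lambda_b(u)=u^{b-1}L_b(u),\qquad b\geq1,
\]
and with $\varphi_0=0$. By definition,
\begin{equation}\label{series}
\Phi(u,v)=P(u)(1-v)\sum_{b\geq1}\varphi_b(u)v^b,\qquad
\ell(u,v)=(1-v)\sum_{b\geq1}\lambda_b(u)v^b .
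\end{equation}
Both series converge locally uniformly in $\mathcal U$, which contains $\DD\times\{1\}$. The sequences $(\varphi_b)$ and $(\lambda_b)$ are thus uniformly bounded on compact subsets of $\DD$.

\begin{lemma}\label{Lode}
If $c_b=E_b^*(q)$ for all $b$, then for $u\in\DD$ and $b\geq1$,
\begin{equation}\label{ode}
(P\varphi_b)'-(u-q)\,b\,(\varphi_b-\varphi_{b-1})+\lambda_b=0 .
\end{equation}
\end{lemma}

\begin{proof}
Expanding $(u^j-q^j)/(u-q)$ shows that
\[
F_b^*(u)=\sum_{n\geq0}u^n\sum_{m\geq1}q^{m-1}E^*_{n+m,b}.
\]
The array $E^*_{n,b}=(1-e_{n,b})/s$ satisfies \eqref{sys} with an extra term $-1$ in the left bracket, where we take $E^*_{n,0}=E^*_{-1,b}=0$. Multiply this equation by $u^{n+b-1}$ and sum over $n\geq0$:
\[
\frac{\dd}{\dd u}\Bigl[u^b\Bigl((\sigma-u)E_b^*-\varrho(1-q)F_b^*-\frac1{1-u}\Bigr)\Bigr]
=b\,\bigl[u^{b-1}E_{b-1}^*-u^bE_b^*\bigr].
\]
After substituting $E_b^*=c_b+(u-q)F_b^*$, this reads
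\[
\frac{\dd}{\dd u}\Bigl[-P\varphi_b+(\sigma-u)u^bc_b-\frac{u^b}{1-u}\Bigr]
=b(u-q)(\varphi_{b-1}-\varphi_b)+bu^{b-1}(c_{b-1}-uc_b).
\]
Move all terms to the right. By \eqref{Lb}, those free of $\varphi$ add up to $\lambda_b$.
\end{proof}

\section{The solution $F^*$ by a binomial transform}\label{S4}

\subsection{Decoupling the equations}

For a sequence $(x_b)$ with $x_0=0$, let
\[
\widehat x_k=\sum_{b=1}^k(-1)^b\binom kb x_b,\qquad k\geq1 .
\]
Since $(b+1)\binom k{b+1}=(k-b)\binom kb$, a shift of index gives
\begin{equation}\label{shift}
\sum_{b=1}^k(-1)^b\binom kb\,b\,x_{b-1}=\sum_{b=1}^k(-1)^b\binom kb(b-k)\,x_b .
\end{equation}
The transform of $b(x_b-x_{b-1})$ is therefore $k\,\widehat x_k$, which removes the coupling in \eqref{ode}. For any sequence $(c_b)$, define
\[
T_k(u)=\int_u^{U^-}\RR(u;\zeta)^k\,\widehat\lambda_k(\zeta)\,\dd\zeta,
\qquad u\in\DD\setminus\{U^-\}.
\]

\begin{prop}\label{Pkey}
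If $c_b=E_b^*(q)$ for all $b$, then for $k\geq1$ and $u\in\DD\setminus\{U^-\}$,
\begin{equation}\label{key}
P(u)\,\widehat\varphi_k(u)=T_k(u).
\end{equation}
\end{prop}

\begin{proof}
The transform of \eqref{ode} is $(P\widehat\varphi_k)'-k(u-q)\widehat\varphi_k+\widehat\lambda_k=0$. On $[u,U^-[$ we have
\begin{equation}\label{dR}
\frac1\RR\frac{\partial\RR}{\partial\zeta}
=\frac{C^--1}{\zeta-U^-}+\frac{C^+-1}{\zeta-U^+}=\frac{q-\zeta}{P(\zeta)},
\end{equation}
so that $\partial_\zeta(\RR^kP\widehat\varphi_k)=-\RR^k\widehat\lambda_k$. Integrate from $u$, where $\RR=1$, to $U^-$, where $\RR=0$.
\end{proof}

The same integrating factor occurs in \cite[Appendix 6.4]{GQSN}, where it is applied to equations that are still coupled.

\subsection{Integral representations}

The representations in Theorem \ref{ThB} are generating functions of \eqref{key}. We use the two classical identities
\begin{equation}\label{euler}
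(1-z)\sum_{b\geq1}x_bz^b=\sum_{k\geq1}\widehat x_k\Bigl(\frac z{z-1}\Bigr)^k,
\qquad
e^{-z}\sum_{b\geq1}x_b\frac{z^b}{b!}=\sum_{k\geq1}\widehat x_k\frac{(-z)^k}{k!}.
\end{equation}
The first is Euler's transformation. It follows from $\sum_k\binom kbw^k=w^b/(1-w)^{b+1}$ when $(x_b)$ is bounded and $w=z/(z-1)$ satisfies $|w|<1/2$. The second is a product of power series, valid for all $z$ when its left-hand side is entire.

Apply them to $x_b=\lambda_b(\zeta)$, with $z=Z$ and $z=v\RR$ respectively, and note that $Z/(Z-1)=v\RR/(v-1)$. The series converge uniformly on $[u,U^-]$, the first for small $v$ and the second for all $v$. For any $(c_b)$ allowed in (iii), respectively (iv), termwise integration thus gives
\begin{equation}\label{IJ}
I(u,v)=\sum_{k\geq1}T_k(u)\Bigl(\frac v{v-1}\Bigr)^k\quad(v\text{ small}),
\qquad
J(u,v)=\sum_{k\geq1}T_k(u)\frac{(-v)^k}{k!}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThB}\,\textup{(i)}, \textup{(ii)} and of \eqref{repexp}]
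Insert \eqref{key} into \eqref{IJ}, and use \eqref{euler} with $x_b=\varphi_b(u)$ and $z=v$. This gives $J=Pe^{-v}\widetilde F(u,uv)$ for all $v$, and $I=\Phi$ for small $v$.

For (i), multiply \eqref{ode} by $(1-v)v^b$ and sum over $b$. The result is \eqref{PDE}, because $\sum_bb(\varphi_b-\varphi_{b-1})v^b=v\,\partial_v\Phi/P$ by \eqref{series}.

To cover every admissible pair, we use the chain rule as in \cite[Corollary 2]{GSNQ}. By \eqref{dR}, $\partial_\zeta Z=Z(1-Z)(q-\zeta)/P(\zeta)$. Hence, by \eqref{PDE}, the function $\zeta\mapsto\Phi(\zeta,Z)$ has derivative $-\ell(\zeta,Z)$ on $[u,U^-[$. It is continuous on the closed segment, equals $\Phi(u,v)$ at $u$, and vanishes at $U^-$. Thus $\Phi(u,v)=I(u,v)$.

Finally, $I(0,v)=J(0,v)=0$ because $F^*(0,0)=\widetilde F(0,0)=0$.
\end{proof}

Not every pair $(0,v)$ with $v\in\DD$ need be admissible. By \eqref{dR}, $\RR(0;q)$ tends to $(1+s)/(1+s-q)$ as $\varrho\to0$. If $2q>1+s$ and $\varrho$ is small, then $\RR(0;q)>2$. The point $v=1/(1-\RR(0;q))$ then lies in $\DD$ and makes $Z$ infinite at $\zeta=q$.

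\section{Determination of function $L$}\label{S5}

\subsection{The integral equation and the triangular system}

\begin{proof}[Proof of the equivalences in Theorem \ref{ThB}\,\textup{(iii)} and \textup{(iv)}]
By \eqref{Lb}, the part of $\lambda_b(\zeta)$ free of $c$ is the derivative of $\zeta^b/(1-\zeta)$. Its transform is the derivative of $((1-\zeta)^k-1)/(1-\zeta)$. Using \eqref{shift} with $x_b=\zeta^bc_b$ for the remaining part, we get
\[
\widehat\lambda_k(\zeta)=-\frac{(k-1)(1-\zeta)^k+1}{(1-\zeta)^2}
+\sum_{b=1}^k(-1)^b\binom kb\bigl[(b+1-k)\zeta-b\sigma\bigr]\zeta^{b-1}c_b .
\]
System \eqref{tri} therefore says exactly that $T_k(0)=0$ for all $k\geq1$.

(a)$\Rightarrow$(b). Letting $u\to0$ gives $I(0,v)=P(0)F(0,0)(1-v)$. Since $I(0,0)=0$, the constant $P(0)F(0,0)$ is zero.

(b)$\Rightarrow$(c). By \eqref{IJ} at $u=0$, all the $T_k(0)$ vanish.

(c)$\Rightarrow$(d). The sequence $(E_b^*(q))$ solves \eqref{tri}, by \eqref{key} and $\widehat\varphi_k(0)=0$. It is the only solution: $\zeta-k\sigma<0$ on $[0,U^-]$, so every diagonal coefficient $Q_{k,k}$ is negative.

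(d)$\Rightarrow$(a). Take $F=F^*$ and use (ii).

The same four steps apply with $J$, $e^{-v}$ and $\widetilde F$ in place of $I$, $1-v$ and $F^*$.
\end{proof}

\subsection{Explicit solution}

Theorem \ref{ThA} solves system \eqref{tri} with no matrix inversion. It also gives the stationary transform studied in \cite{GSNQ} as one integral of elementary functions.

\begin{corol}
For geometric batches and $s>0$, we have $U=U^+$ and
\[
H(\zeta)=1-\Bigl(\frac{\zeta-U^-}{1-U^-}\Bigr)^{C^+}\Bigl(\frac{U^+-\zeta}{U^+-1}\Bigr)^{C^-}.
\]
The solution of \eqref{tri} is
\[
c_b=\frac1s\Bigl[\frac1{1-q}-\int_1^{U^+}\frac{\dd(H(\zeta)^b)}{\zeta^b(\zeta-q)}\Bigr],\qquad b\geq1 .
\]
If moreover $\varrho<1-q$, the stationary sojourn time $\Omega$ of a batch satisfies
\[
\mathbb E(e^{-s\Omega})=(1-\varrho-q)\int_1^{U^+}
\frac{(\zeta-q)\,\dd H(\zeta)}{(\zeta-\varrho-q)(\zeta-qH(\zeta))^2}.
\]
\end{corol}

\begin{proof}
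Here $A(\zeta)=P(\zeta)/(q-\zeta)$, so the partial fractions in \eqref{dR} give $H$. The formula for $c_b=\sum_nq^n(1-e_{n,b})/s$ follows from \eqref{closed}.

For $\varrho<1-q$, the stationary number of jobs has the generating function
\[
\frac{1-\varrho-q}{1-q}\cdot\frac{1-qz}{1-(\varrho+q)z}
\]
(\cite[\S4.5]{Kle}, with geometric batches). Since arrivals are Poisson, an arriving batch sees this distribution, independently of its own size. Average \eqref{closed} over $n$ by taking $z=1/\zeta$, and over $b$ by using $\sum_bq_b\,bH^{b-1}\zeta^{-b-1}=(1-q)/(\zeta-qH)^2$.
\end{proof}

\end{document}
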